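\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Exact decentralization and quantized decay rates]{Exact Decentralization and Quantized Decay Rates for Abstractions of Identical Analytic Agents on Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

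\begin{abstract}
In the abstractions of Boskos and Dimarogonas, each agent estimates the reference trajectories of its neighbors from the cells of the agents within graph distance $m$. In this report we determine how the worst case error of this estimate depends on $m$ for a given system. We consider identical agents with states in $\R^n$ on a lattice such as a path or a grid, with a coupling that is bounded and holomorphic on a complex strip. We prove that the error either vanishes identically for every $m\ge n+1$, or does so for no $m$. In the second case its maximum over a fixed time interval is $m^{-(\sigma+o(1))m}$, where $\sigma=p/q$ for integers $1\le q\le p\le n$. Accordingly, for a fixed time step, the least $m$ that gives a well posed abstraction is either at most $n+1$ for every input bound $v_{\max}$, or asymptotic to $\sigma^{-1}\ln(1/v_{\max})/\ln\ln(1/v_{\max})$ as $v_{\max}\to0$. All these fractions occur. The bound $n+1$ is optimal, and it fails for smooth couplings and for nonidentical agents.
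\end{abstract}

\keywords{multi-agent systems, abstractions, degree of decentralization, spatially invariant systems, Newton polytopes.}

\maketitle

\section{Introduction}

Discrete abstractions allow plans for continuous systems to be synthesized automatically. For large networks they have to be built agent by agent, and one must decide how much each agent should know about the others. Compositional constructions under stability and small gain hypotheses are given in \cite{PPD} and, for infinite networks, in \cite{LNZ}. Boskos and Dimarogonas \cite{BDejc} instead use a bounded free input to compensate for the uncertainty in the coupling terms. In \cite{BD} and its journal version \cite{BDsiam} they introduce a \emph{degree of decentralization} $m$. Each agent knows the cells of all agents within graph distance $m$, and simulates this part of the network with the outermost agents frozen. Neighboring agents run different simulations, and part of the input is spent on the \emph{deviation} between the results.

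Two facts about the deviation are proved in \cite{BD}. It is zero when the $m$-neighbor sets already contain all upstream agents \cite[Lemma 3.7]{BD}. In general, for small $t$, it is bounded by a function of size $C^mt^m/m!$ \cite[Proposition 3.10]{BD}. Neither fact uses anything about the coupling beyond its bound and Lipschitz constants. We ask what happens for a \emph{given} coupling. The deviation can vanish because the influence of remote agents cancels out. How large a degree might one have to try before this is detected? If it never vanishes, at which rates can it decay with $m$?

Upper bounds on the influence of remote sites go back to Lieb and Robinson \cite{LR}. See \cite{RS} for classical nonlinear lattices, \cite{WH} for refinements that use the structure of the interaction, and \cite{CJWW} for linear translation invariant dynamics. Exact confinement is studied in physics under the name of caging, and \cite{DAMF} gives conditions under which it survives Kerr type nonlinearities. For linear spatially invariant systems \cite{BPD}, our questions concern the exponential of an $n\times n$ matrix of Laurent polynomials, and the Cayley--Hamilton theorem and the Newton polygon are available. For nonlinear systems the Jacobians vary along the lattice and in time, so there is no such matrix. We are not aware of an earlier bound on the range of exact confinement, or a classification of the decay rates, for general analytic couplings.

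We answer both questions for identical agents with states in $\R^n$, under a geometric condition (A1) on the lattice and an analyticity condition (A2) on the coupling. To each such system we associate an exponent
\[
\sigma\in\{p/q:\ p,q\in\Z,\ 1\le q\le p\le n\}\cup\{\infty\},
\]
which is determined by the first $n^3$ Lie derivatives of one agent's state. If $\sigma=\infty$, the deviation vanishes for all $m\ge n+1$. Thus \emph{if some degree is exact, then the degree $n+1$ is exact}. If $\sigma<\infty$, the deviation has order $t^{\sigma m+O(1)}$ as $t\to0$, and size $m^{-(\sigma+o(1))m}$ on a fixed time interval. Both estimates are two-sided, and the bound of \cite{BD} corresponds to $\sigma=1$. We deduce the asymptotics, for weak inputs, of the least degree that admits a well posed discretization in the sense of \cite{BD}.

The algebraic part of the proof adapts a classical argument. For a linear differential system at a singular point, the growth of the pole order of iterated derivatives is measured by a rational invariant, due to Katz \cite{Ka} and G\'erard and Levelt \cite{GL}. A related analysis for systems of partial differential equations is found in \cite{Mi}. We run this argument over a skew field of lattice shifts. Treating differentials as a module over a ring of shifts is borrowed from nonlinear delay systems \cite{XMZM}, and the use of Novikov rings together with Newton polytopes follows \cite{Ki}. To obtain estimates at a fixed time we also need a quantitative lower bound on the leading coefficients, which we get by averaging over the initial state.

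The report proceeds as follows. Section 2 fixes notation. Section 3 recalls the abstractions and compares the deviation with the sensitivity of the network's flow. Section 4 constructs a rational polytope that describes which agents influence a given one. Section 5 contains the results on the deviation and on well posed discretizations. Section 6 gives examples and Section 7 concludes. Three standard facts are justified in the Appendix.

\section{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $|\cdot|_\infty$ for the supremum of the moduli of all coordinates. The support function of a polytope $P$ is $h_P(\lambda):=\max_{y\in P}\lambda(y)$, where $\lambda$ is a linear form. The value of a constant $C$ may change from line to line.

The agents are indexed by $\Z^D$. We fix a nonempty finite set $\N_0\subset\Z^D\setminus\{0\}$ with $N_0$ elements, and agent $i$ has the neighbors $\N_i:=i+\N_0$. The graph distance from $g$ to $0$ is the least number of elements of $\N_0$, with repetitions, whose sum is $g$. It is infinite if there is no such sum. Let
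\[
Q:=\conv(\N_0\cup\{0\}),\qquad \rho(y):=\inf\{s\ge0:y\in sQ\},\quad y\in\R^D.
\]
The function $\rho$ takes values in $[0,\infty]$, and is subadditive and positively homogeneous. We assume the following.

\medskip
\noindent\textit{(A1)} For each $g\in\Z^D$, the graph distance from $g$ to $0$ equals $\rho(g)$.
\medskip

\noindent This holds for the directed path $\N_0=\{1\}$, the undirected path, the nearest neighbor grid in any dimension, the triangular lattice, and the grid with diagonals $\N_0=\{-1,0,1\}^D\setminus\{0\}$. The \emph{$m$-neighbor set} of $i$ is $\bar\N_i^m:=\{g\in\Z^D:\rho(g-i)\le m\}$.

\section{Abstractions for Lattice Multi-Agent Systems}

We consider the system
\begin{equation}\label{system}
\dot x_i=f(x_i,\mathbf{x}_{j(i)})+v_i,\qquad |v_i|\le v_{\max},\quad i\in\Z^D,
\end{equation}
where $x_i=(x_i^1,\ldots,x_i^n)\in\R^n$ and $\mathbf{x}_{j(i)}:=(x_{i+\ell})_{\ell\in\N_0}$. The real coupling $f$ is the same for all agents and satisfies the following.

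\medskip
\noindent\textit{(A2)} For some $\eta>0$, $f$ extends to a bounded holomorphic function on the strip $\{|\im y|_\infty<4\eta\}$.
\medskip

\noindent Polynomials in sines, cosines and hyperbolic tangents of real affine forms are examples. Both (A1) and (A2) are assumed throughout Sections 3--5. By Cauchy's estimates, (A2) implies the hypotheses on the dynamics in \cite{BD}. Namely, for real arguments $|f|\le M$, and $f$ has Lipschitz constants $L_1>0$ in $\mathbf{x}_j$ and $L_2>0$ in $x_i$. We set
\[
b:=L_1\sqrt{N_0},\qquad L:=L_2+b.
\]

Let $F(x):=(f(x_i,\mathbf{x}_{j(i)}))_{i\in\Z^D}$ and let $\phi(t,x)$ be the flow of $\dot x=F(x)$, obtained by solving for $\phi-x$ in $\ell^\infty$. The Jacobian of $F$ is a bounded banded matrix. Hence the Peano--Baker series represents the derivative of the flow by the block matrix $\Phi_{ig}(t,x):=\partial\phi_i(t,x)/\partial x_g$, which has uniformly summable rows.

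\begin{dfn}[{\cite[Definition 3.4]{BD}}]\label{reference}
Let $m\ge1$. For an agent $i$ and a state $x$, let $\chi^{[i]}(t,x)$ be the solution with initial value $x$ of
\[
\dot\chi_g=F_g(\chi)\ \text{ for } g\in\bar\N_i^{m-1},\qquad \dot\chi_g=0\ \text{ for all other } g.
\]
The component $\chi_i^{[i]}$ is the \emph{reference trajectory} of $i$. For $\ell\in\N_i$, the component $\chi_\ell^{[i]}$ is its \emph{estimate} of the reference trajectory of $\ell$. $\triangleleft$
\end{dfn}

These components depend only on the $x_g$ with $g\in\bar\N_i^m$. Our object of study is the \emph{deviation of degree $m$},
\begin{equation}\label{deviation}
\Delta_m(t):=\sup_x\max_{\ell\in\N_0}\big|\chi_\ell^{[0]}(t,x)-\chi_\ell^{[\ell]}(t,x)\big|,\qquad t\ge0,
\end{equation}
where $x$ ranges over all real states. It is Lipschitz continuous and satisfies $\Delta_m(t)\le2Mt$. We call the degree $m$ \emph{exact} if $\Delta_m\equiv0$. Only finitely many agents enter \eqref{deviation}, so $\Delta_m$ is unchanged if $\Z^D$ is replaced by a finite torus that is large enough relative to $m$.

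We will also use complex times and states. By (A2) and Picard iteration there are $t_0>0$ and $C_0\ge1$, independent of $m$, with the following property. For complex $|t|\le t_0$ and $|\im x|_\infty\le2\eta$, the maps $\phi$ and $\chi^{[i]}$ are defined and holomorphic, and
\begin{equation}\label{complex}
|\phi(t,x)-x|_\infty\le\eta,\qquad|\chi^{[i]}(t,x)-x|_\infty\le\eta,\qquad\sum_g\|\Phi_{ig}(t,x)\|\le C_0.
\end{equation}
In particular, every real trajectory $\phi_i(\cdot,x)$ is real analytic on $\R$.

We next recall well posedness. A \emph{cell decomposition} is a countable cover $\{S_l\}$ of $\R^n$ by uniformly bounded connected sets with disjoint interiors. We require each cell to lie in the closure of its interior. The diameter $d_{\max}$ and the reference points $x_{l,G}\in S_l$ are chosen as in \cite{BD}, so that $|y-x_{l,G}|\le d_{\max}/2$ for all $y\in S_l$. The \emph{$m$-cell configuration} of $i$ lists the cells of the agents in $\bar\N_i^m$. The following definition combines \cite[Definitions 3.12--3.15]{BD}.

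\begin{dfn}\label{wellposed}
A cell decomposition and a time step $\delta t$ form a \emph{well posed discretization of degree $m$} if there are continuous functions $\beta,\alpha_i:[0,\delta t]\to[0,\infty)$, with $\beta(0)\ge d_{\max}/2$ and $\beta(\delta t)\le v_{\max}\delta t$, such that the following hold for each agent $i$ and each state made of reference points.

\noindent\textit{(i)} The trajectories of Definition \ref{reference} from this state satisfy $|\chi_\ell^{[i]}-\chi_\ell^{[\ell]}|\le\alpha_i$ on $[0,\delta t]$ for all $\ell\in\N_i$.

\noindent\textit{(ii)} There are a point $x_i'$ and a continuous feedback law $k(t,x_i,\mathbf{x}_j;x_{i0})$, uniformly Lipschitz in $(x_i,\mathbf{x}_j)$, both determined by the $m$-cell configuration of $i$, with the following property. Let $x_{i0}$ be an interior point of the cell of $i$, and let $\mathbf{d}=(d_\ell)_{\ell\in\N_i}$ be continuous with $|d_\ell-\chi_\ell^{[i]}|\le\alpha_i+\beta$. Then the solution of
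\begin{equation}\label{disturbed}
\dot x_i=f(x_i,\mathbf{d})+k(t,x_i,\mathbf{d};x_{i0}),\qquad x_i(0)=x_{i0},
\end{equation}
satisfies $|x_i-\chi_i^{[i]}|<\beta$ and $|k|\le v_{\max}$ on $[0,\delta t]$, and $x_i(\delta t)=x_i'$. $\triangleleft$
\end{dfn}

The deviation is defined through truncated systems, which are not translation invariant. The next lemma compares it with the full flow. Let
\[
\varepsilon_m(t):=\sup_{x\text{ real}}\ \sum_{\rho(g)\ge m}\|\Phi_{0g}(t,x)\|.
\]

\begin{lemma}\label{comparison}
Let $m\ge1$ and $t\ge0$.

\noindent\textit{(i)} It holds $\Delta_m(t)\le2M\int_0^t\varepsilon_{m-1}(s)ds$.

\noindent\textit{(ii)} If two real states $x,x'$ agree on $\bar\N_0^m$, then
\[
|\phi_0(t,x)-\phi_0(t,x')|\le2be^{Lt}\int_0^t\Delta_m(s)ds.
\]
\end{lemma}

\begin{proof}
For Part (i), write $\chi=\chi^{[i]}(\cdot,x)$. Differentiating $s\mapsto\phi(t-s,\chi(s))$ gives the Alekseev--Gr\"obner formula
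\[
\chi_\ell(t)-\phi_\ell(t,x)=-\int_0^t\sum_{\rho(g-i)\ge m}\Phi_{\ell g}(t-s,\chi(s))F_g(\chi(s))ds.
\]
Let $\ell\in\N_0$ and $i\in\{0,\ell\}$. Every $g$ in the sum satisfies $\rho(g-\ell)\ge m-1$. Hence both $\chi_\ell^{[0]}(t)$ and $\chi_\ell^{[\ell]}(t)$ lie within $M\int_0^t\varepsilon_{m-1}$ of $\phi_\ell(t,x)$.

For Part (ii), let $y_i:=\chi_i^{[i]}(\cdot,x)$ for all $i$. Then $|\dot y_i-F_i(y)|\le b\Delta_m$, and the Gronwall Lemma gives $\sup_i|y_i(t)-\phi_i(t,x)|\le be^{Lt}\int_0^t\Delta_m$. The same holds for $x'$, and the trajectory $y_0$ is the same for both states.
\end{proof}

\section{Construction of the Influence Polytope}

Consider the real analytic functions that depend on finitely many coordinates $x_g^a$ and are defined for all real values of them. They form an integral domain, whose field of fractions we denote by $\K$. The translations act on $\K$ through the automorphisms $\tau_g$ given by $\tau_gx_h=x_{g+h}$. They commute with the Lie derivative
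\[
\Lie:=\sum_{g,a}F_g^a\,\frac{\partial}{\partial x_g^a},\qquad F_g=\tau_gF_0.
\]
We define the $n\times n$ matrices $J_k(g)$ and the sets $\D_k$ by
\[
J_k(g):=\frac{\partial(\Lie^kx_0)}{\partial x_g},\qquad\D_k:=\{g\in\Z^D:J_j(g)\not\equiv0\text{ for some }j\le k\}.
\]
Thus $\D_k$ consists of the agents that affect the motion of agent $0$ up to order $t^k$, and on the domain of \eqref{complex}
\begin{equation}\label{taylor}
\Phi_{0g}(t,x)=\sum_{k\ge0}J_k(g)(x)\frac{t^k}{k!}.
\end{equation}
If $\varphi$ is a function of the $x_g$ with $g\in G$, then by the chain rule $\Lie^j\varphi$ is a function of the $\Lie^sx_g$ with $g\in G$ and $s\le j$. It follows that
\begin{equation}\label{subadditive}
\D_{k+k'}\subset\D_k+\D_{k'},\qquad 0\in\D_k\subset kQ.
\end{equation}
Cancellations can make $\D_k$ much smaller than $kQ$. We show that its convex hull is nevertheless a dilate of a fixed rational polytope, up to an error controlled by $n$.

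\begin{thm}\label{polytope}
There is a polytope $P$ with $0\in P\subset Q$ and the following properties.

\noindent\textit{(i)} Each vertex of $P$ lies in $\frac1p\Z^D$ for some $p\in\{1,\ldots,n\}$.

\noindent\textit{(ii)} It holds $kP\subset\conv\D_k$ for all $k\ge0$, and
\[
\D_k\subset(k-n+1)P+(n-1)Q,\qquad\forall k\ge n-1.
\]

\noindent\textit{(iii)} There is a constant $C$ such that for each nonzero vertex $w$ of $P$ and each $k\ge n$, there are $g\in\Z^D$ and a real state $x$ with
\begin{equation}\label{large:coefficient}
|g-kw|\le C,\qquad\|J_k(g)(x)\|\ge e^{-Ck}.
\end{equation}
\end{thm}

We call $P$ the \emph{influence polytope}. It is unique by Part (ii).

For the proof, call a linear form $\lambda$ on $\R^D$ \emph{generic} if it is injective on $\mathbb{Q}^D$. Generic forms are dense. For such a form, let $\F_\lambda$ be the set of formal series $c=\sum_{g\in\Z^D}c[g]z^g$ with coefficients $c[g]\in\K$ that have, for every $s\in\R$, only finitely many nonzero terms with $\lambda(g)\ge s$. They are multiplied by the rule
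\[
(\varphi z^g)(\psi z^h)=\varphi\,\tau_g(\psi)\,z^{g+h}.
\]
We put $c[y]:=0$ for $y\in\mathbb{Q}^D\setminus\Z^D$. For $c\ne0$, let $\operatorname{top}c$ be the unique exponent of $c$ at which $\lambda$ is largest, and let $\deg c:=\lambda(\operatorname{top}c)$. We set $\deg0:=-\infty$. The following two facts are justified in the Appendix.

\medskip
\noindent\textit{Fact I.} $\F_\lambda$ is a skew field, and $\deg(cc')=\deg c+\deg c'$. Applied to each coefficient, $\Lie$ is a derivation of $\F_\lambda$ with $\deg\Lie c\le\deg c$. $\triangleleft$

\medskip
\noindent\textit{Fact II.} Let the coordinates $x_g^a$ be independent and uniformly distributed on $[0,1]$. Then $\ln|\varphi|$ is integrable for each nonzero $\varphi\in\K$. $\triangleleft$

\begin{proof}[Proof of Theorem \ref{polytope}]
In Steps 1--4 we fix a generic form $\lambda$ and a component $a\in\{1,\ldots,n\}$. Constants may depend on them, but not on $k$.

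\medskip
\noindent\textit{STEP 1: A linear relation among the differentials.} To an analytic function $\varphi$ associate the row vector
\[
\dd\varphi:=\Big(\sum_g\frac{\partial\varphi}{\partial x_g^1}z^g,\ \ldots,\ \sum_g\frac{\partial\varphi}{\partial x_g^n}z^g\Big)\in\F_\lambda^n.
\]
Then $\dd(\tau_g\varphi)=z^g\dd\varphi$. Let $A$ be the matrix with rows $\dd F_0^1,\ldots,\dd F_0^n$. The product rule gives
\[
\dd(\Lie\varphi)=\sum_{g,a'}F_g^{a'}\,\dd\frac{\partial\varphi}{\partial x_g^{a'}}+\sum_{g,a'}\frac{\partial\varphi}{\partial x_g^{a'}}z^g\,\dd F_0^{a'}=\nabla\dd\varphi,\qquad\nabla\omega:=\Lie\omega+\omega A.
\]
The additive map $\nabla$ satisfies $\nabla(c\omega)=(\Lie c)\omega+c\nabla\omega$ for $c\in\F_\lambda$.

Let $\omega_k:=\dd(\Lie^kx_0^a)=\nabla^k\omega_0$. The coefficient of $z^g$ in $\omega_k$ is the $a$-th row of $J_k(g)$. We have $\omega_0\ne0$, and the left vector space $\F_\lambda^n$ has dimension $n$. Hence there is $p\in\{1,\ldots,n\}$ such that $\omega_0,\ldots,\omega_{p-1}$ are independent and
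\[
\omega_p=\sum_{j=0}^{p-1}c_j\omega_j,\qquad c_j\in\F_\lambda.
\]
Applying $\nabla$ repeatedly, we obtain unique expansions $\omega_k=\sum_{j=0}^{p-1}u_{kj}\omega_j$. With $u_{k,-1}:=0$, their coefficients obey
\begin{equation}\label{recursion}
u_{k+1,j}=\Lie u_{kj}+u_{k,j-1}+u_{k,p-1}c_j.
\end{equation}

\noindent\textit{STEP 2: Upper bound on the degrees.} Among the vector $0$ and the vectors $(\operatorname{top}c_j)/(p-j)$ with $c_j\ne0$, let $w=w(\lambda,a)$ be the one at which $\lambda$ is largest. Then $\lambda(w)\ge0$ and $\deg c_j\le(p-j)\lambda(w)$. Induction with \eqref{recursion}, starting from $(u_{00},\ldots,u_{0,p-1})=(1,0,\ldots,0)$, gives
\begin{equation}\label{degree:u}
\deg u_{kj}\le(k-j)\lambda(w).
\end{equation}
The exponents of $\omega_j$ lie in $jQ$ by \eqref{subadditive}. Therefore each exponent $g$ of $\omega_k$ satisfies
\begin{equation}\label{degree:omega}
\lambda(g)\le\max_{0\le j<p}\{(k-j)\lambda(w)+jh_Q(\lambda)\}.
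\end{equation}

\noindent\textit{STEP 3: The recursion for the leading coefficients can be reversed.} In this step and the next, assume that $w\ne0$, so that $\lambda(w)>0$. Define
\[
\bar u_{kj}:=u_{kj}[(k-j)w],\qquad\bar c_j:=c_j[(p-j)w].
\]
We extract the coefficient at $(k+1-j)w$ in \eqref{recursion}. By \eqref{degree:u}, the degree of $\Lie u_{kj}$ is too small to contribute. Since $\lambda$ is generic, only the exponents $(k-p+1)w$ of $u_{k,p-1}$ and $(p-j)w$ of $c_j$ can contribute to the product. Hence
\begin{equation}\label{leading}
\bar u_{k+1,j}=\bar u_{k,j-1}+\bar u_{k,p-1}\,\tau_{(k-p+1)w}(\bar c_j).
\end{equation}
If $(k-p+1)w\notin\Z^D$, then $\bar u_{k,p-1}=0$ and the last term is absent.

By the choice of $w$ there is a least index $j_0$ with $\bar c_{j_0}\ne0$. The vector $\bar u_k:=(\bar u_{kj})_{j<p}$ equals $(0,\ldots,0,1)$ for $k=p-1$. Induction with \eqref{leading} then shows that $\bar u_{kj}=0$ for all $j<j_0$ and $k\ge p-1$.

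Let $k\ge p-1$ and $g:=(k-p+1)w$. If $g\notin\Z^D$, then $|\bar u_k|_\infty=|\bar u_{k+1}|_\infty$. If $g\in\Z^D$, then \eqref{leading} can be solved for $\bar u_k$:
\[
\bar u_{k,p-1}=\frac{\bar u_{k+1,j_0}}{\tau_g\bar c_{j_0}},\qquad\bar u_{k,j-1}=\bar u_{k+1,j}-\bar u_{k,p-1}\,\tau_g\bar c_j,\quad1\le j<p.
\]
In that case, at almost every state for the measure of Fact II,
\[
|\bar u_k|_\infty\le(\tau_g\Theta)\,|\bar u_{k+1}|_\infty,\qquad\Theta:=1+\frac{1+\max_j|\bar c_j|}{|\bar c_{j_0}|}.
\]
The function $\ln\Theta$ is nonnegative and integrable by Fact II, and the measure is translation invariant. Taking logarithms and expectations, we obtain
\begin{equation}\label{expected}
\mathbb{E}\ln|\bar u_k|_\infty\ge-k\,\mathbb{E}\ln\Theta,\qquad\forall k\ge p-1.
\end{equation}

\noindent\textit{STEP 4: Proof of \eqref{large:coefficient} for $w$.} The matrix with the independent rows $\omega_0,\ldots,\omega_{p-1}$ can be completed to an invertible matrix over $\F_\lambda$. It therefore has an $n\times p$ right inverse $B$, and $(u_{k0},\ldots,u_{k,p-1})=\omega_kB$. Consequently
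\[
\bar u_{kj}=\sum_{a'=1}^n\ \sum_{g+h=(k-j)w}J_k(g)_{aa'}\,\tau_g\big(B_{a'j}[h]\big),
\]
where $g,h\in\Z^D$. In a nonzero term we have $\lambda(g)\le k\lambda(w)+C$ by \eqref{degree:omega}, and hence $\lambda(h)\ge-C$. By the definition of $\F_\lambda$, this confines $h$ to a finite set $H$ that does not depend on $k$. In particular $|g-kw|\le C$.

Let $Y_k:=\max_{|g-kw|\le C}\|J_k(g)\|$. Then $|\bar u_k|_\infty\le Y_kZ_k$, where $Z_k$ is a sum with at most one translate of $|B_{a'j}[h]|$ for each triple $(a',j,h)$ with $h\in H$. By Fact II,
\[
\mathbb{E}\ln Z_k\le\sum_{a',j}\sum_{h\in H}\mathbb{E}\ln\big(1+|B_{a'j}[h]|\big)<\infty,
\]
and this bound does not depend on $k$. Together with \eqref{expected}, it gives $\mathbb{E}\ln Y_k\ge-Ck$ for $k\ge n$. Hence $Y_k(x)\ge e^{-Ck}$ at some real state, which is \eqref{large:coefficient}.

\medskip
\noindent\textit{STEP 5: Definition of $P$.} Let $w=w(\lambda,a)\ne0$ and $k\ge1$. By Step 4 and \eqref{subadditive}, for all large $N$ the point $Nkw$ lies within distance $C$ of $\D_{Nk}\subset N\conv\D_k$. Dividing by $N$ and letting $N\to\infty$, we get
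\begin{equation}\label{inner}
kw\in\conv\D_k.
\end{equation}
In particular $w\in Q$. Thus all the vectors $w(\lambda,a)$ belong to the finite set $Q\cap\bigcup_{p=1}^n\frac1p\Z^D$. Let $P$ be the convex hull of $0$ and these vectors. Part (i) holds by construction, Part (iii) by Step 4, and the first inclusion of Part (ii) by \eqref{inner}.

For the second inclusion, let $k\ge n-1$ and $J_k(g)\not\equiv0$. Apply \eqref{degree:omega} to a nonzero row of $J_k(g)$. Since $\lambda(w)\le h_P(\lambda)\le h_Q(\lambda)$, we obtain
\[
\lambda(g)\le(k-n+1)h_P(\lambda)+(n-1)h_Q(\lambda)
\]
for all generic $\lambda$, and by continuity for all $\lambda$. Hence $g\in(k-n+1)P+(n-1)Q$. These sets increase with $k$ and contain $\D_{n-1}$, so the inclusion holds for all of $\D_k$.
\end{proof}

\begin{dfn}\label{exponent}
The \emph{decentralization exponent} of \eqref{system} is $\sigma:=1/\max_P\rho$, with $\sigma:=\infty$ if $P=\{0\}$. $\triangleleft$
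\end{dfn}

If $P\ne\{0\}$, the maximum is attained at a nonzero vertex $w$, and $pw\in\Z^D$ for some $p\le n$. By (A1), $q:=\rho(pw)$ is a positive integer, and $q\le p$ because $w\in Q$. Hence
\begin{equation}\label{quantized}
\sigma=\infty\qquad\text{or}\qquad\sigma=p/q\ \text{ with integers }1\le q\le p\le n.
\end{equation}
Let $r_k:=\max_{\D_k}\rho$. Theorem \ref{polytope}(ii) gives
\begin{equation}\label{radius}
\frac k\sigma\le r_k\le\frac{k-n+1}{\sigma}+n-1,\qquad\forall k\ge0,
\end{equation}
where for $k<n-1$ the upper bound follows from $r_k\le k$ and $\sigma\ge1$.

\section{Decay of the Deviation and Well Posed Discretizations}

We now transfer the result of Section 4 to the deviation \eqref{deviation}.

\begin{thm}\label{main}
Consider system \eqref{system} under (A1) and (A2), and let $\sigma$ be its decentralization exponent, which satisfies \eqref{quantized}.

\noindent\textit{(i)} If $\sigma=\infty$, then for all $t\in\R$ the state $\phi_0(t,x)$ depends only on the agents in $\bar\N_0^{n-1}$, and every degree $m\ge n+1$ is exact.

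\noindent\textit{(ii)} If $\sigma<\infty$, then no degree is exact. For each $m\ge1$ there is an integer $\nu_m$ with
\[
n+\sigma(m-n)\le\nu_m\le\sigma m,
\]
such that $\Delta_m(t)/t^{\nu_m}$ stays between two positive constants as $t\to0^+$.

\noindent\textit{(iii)} If $\sigma<\infty$, then for each fixed $T>0$, both $\max_{[0,T]}\Delta_m$ and $\int_0^T\Delta_m(t)dt$ are equal to
\[
\exp\big(-\sigma m\ln m+O(m\ln\ln m)\big)\qquad\text{as }m\to\infty.
\]
\end{thm}

\begin{proof}
\textit{STEP 1: Proof of Part (i).} By \eqref{radius}, $r_k\le n-1$ for all $k$. If $x$ and $x'$ agree on $\bar\N_0^{n-1}$, the real analytic functions $\phi_0(\cdot,x)$ and $\phi_0(\cdot,x')$ have the same Taylor series at $0$, so they coincide. Thus $\varepsilon_{m-1}\equiv0$ for $m\ge n+1$, and Lemma \ref{comparison}(i) applies.

\medskip
\noindent\textit{STEP 2: Proof of Part (ii).} From now on $\sigma<\infty$. Let $\mu_m:=\min\{k:r_k\ge m\}$. Since $r_k$ is an integer, \eqref{radius} gives
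\begin{equation}\label{mu}
\mu_m\ge n-1+\sigma(m-n+1),\qquad\mu_{m+1}\le\lfloor\sigma m\rfloor+1,\qquad\forall m\ge0.
\end{equation}
If $\rho(g)\ge m$ and $k<\mu_m$, then $J_k(g)$ vanishes at all real states, hence also at complex ones. By \eqref{taylor}, \eqref{complex} and the Schwarz Lemma for vector valued functions,
\begin{equation}\label{schwarz}
\sum_{\rho(g)\ge m}\|\Phi_{0g}(t,x)\|\le C_0\Big(\frac{|t|}{t_0}\Big)^{\mu_m},\qquad|t|\le t_0,\ |\im x|_\infty\le2\eta.
\end{equation}

Let $\nu_m$ be the least order of vanishing at $t=0$ among the differences in \eqref{deviation}. These differences are holomorphic and uniformly bounded for $|t|\le t_0$. Hence $\Delta_m(t)=O(t^k)$ for every integer $k\le\nu_m$. If $\nu_m$ is finite, then also $\Delta_m(t)\ge ct^{\nu_m}$ for some $c>0$ and all small $t$. Lemma \ref{comparison}(i), \eqref{schwarz} and \eqref{mu} give
\[
\nu_m\ge\mu_{m-1}+1\ge n+\sigma(m-n).
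\]
For the upper bound, let $k:=\mu_{m+1}$. Then $J_k(g)\not\equiv0$ for some $g\notin\bar\N_0^m$. So there are real states $x,x'$ that differ only at $g$ and give different values of $\Lie^kx_0$. For these, $\phi_0(t,x)-\phi_0(t,x')$ is not $O(t^{k+1})$. By Lemma \ref{comparison}(ii), $\Delta_m(t)$ is not $O(t^k)$. Hence $\nu_m\le k-1\le\sigma m$.

\medskip
\noindent\textit{STEP 3: Upper bounds in Part (iii).} We may assume that $T\ge t_0$. Suppose either that $x$ is real and $t\in[0,T]$, or that $|\im x|_\infty\le\eta$ and $t$ is complex with $|t|\le t_0$. For large $m$ set
\[
N:=\lceil m/\ln m\rceil,\qquad\theta:=\frac{T}{Nt_0}\le\frac12,\qquad W:=\frac{\theta^{-\sigma}}2\ge1.
\]
By the chain rule, $\Phi(t,x)$ is a product of $N$ matrices $\Phi(t/N,y)$ with $|\im y|_\infty\le2\eta$. Their $(i,g)$ blocks vanish when $\rho(g-i)=\infty$, by \eqref{taylor}. On such matrices the norm
\[
\|\Phi\|_W:=\sup_i\sum_{g:\,\rho(g-i)<\infty}W^{\rho(g-i)}\|\Phi_{ig}\|
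\]
is submultiplicative, because $\rho$ is subadditive. Since $\mu_k\ge\sigma(k-n)$, we get from \eqref{schwarz} and translation invariance that
\[
\|\Phi(t/N,y)\|_W\le C_0\sum_{k\ge0}W^k\theta^{\sigma(k-n)}=2C_0\theta^{-\sigma n}.
\]
Now $N\ln N=O(m)$ and $\ln W=\sigma(\ln m-\ln\ln m)+O(1)$. Therefore
\begin{equation}\label{tail}
\sum_{\rho(g)\ge m}\|\Phi_{0g}(t,x)\|\le W^{-m}(2C_0\theta^{-\sigma n})^N\le U_m:=e^{-\sigma m\ln m+Cm\ln\ln m}.
\end{equation}
Lemma \ref{comparison}(i) yields $\max_{[0,T]}\Delta_m\le2MTU_{m-1}$, which gives both upper bounds.

\medskip
\noindent\textit{STEP 4: Lower bounds in Part (iii).} Let $T>0$ be arbitrary and let $w$ be a vertex of $P$ with $\rho(w)=1/\sigma$. Since $Q$ is a polytope, $\rho$ is a maximum of finitely many linear forms on the cone where it is finite. Hence there is a linear form $\lambda_0\le\rho$ with $\lambda_0(w)=1/\sigma$, and the point $g$ in \eqref{large:coefficient} satisfies $\rho(g)\ge k/\sigma-C$. For large $m$ we can therefore choose $k=\sigma m+O(1)$, an agent $g\notin\bar\N_0^m$, a real state $x$ and indices $a,a'$ with
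\[
|J_k(g)_{aa'}(x)|\ge e^{-Ck}/n.
\]
Let $\mathbf e$ be the unit vector of the coordinate $x_g^{a'}$, and define
\[
\Psi(t,\xi):=\phi_0^a(t,x+\xi\mathbf e)-\phi_0^a(t,x).
\]
Put $R:=\min\{t_0,\eta\}$ and $r:=\min\{T,R/2\}$. The complex case of \eqref{tail} gives $|\Psi|\le RU_m$ for $|t|,|\xi|\le R$. The coefficient of $t^k\xi$ in $\Psi$ is $J_k(g)_{aa'}(x)/k!$, so Cauchy's estimate gives
\[
\max_{|t|,|\xi|\le r}|\Psi|\ge\frac{r^{k+1}e^{-Ck}}{n\,k!}\ge e^{-\sigma m\ln m-Cm}.
\]
We pass to real arguments with the following form of the two-constants theorem.

\medskip
\noindent\textit{Fact III.} For $0<r<R$ there is $\vartheta\in(0,1)$ such that every function $\Psi$ that is holomorphic near $\{|t|,|\xi|\le R\}$ satisfies
\[
\max_{|t|,|\xi|\le r}|\Psi|\le\Big(\max_{[0,r]^2}|\Psi|\Big)^{\vartheta}\Big(\max_{|t|,|\xi|\le R}|\Psi|\Big)^{1-\vartheta}.\quad\triangleleft
\]

\noindent Our two bounds on $\Psi$ have the same leading term $-\sigma m\ln m$ in the exponent. Hence Fact III gives
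\[
\max_{[0,r]^2}|\Psi|\ge e^{-\sigma m\ln m-Cm\ln\ln m}.
\]
By Lemma \ref{comparison}(ii), the left hand side is at most $2be^{LT}\int_0^T\Delta_m$. Since $\int_0^T\Delta_m\le T\max_{[0,T]}\Delta_m$, both lower bounds follow.
\end{proof}

The exponent can be read off from finitely many Lie derivatives.

\begin{corollary}\label{test}
Under (A1) and (A2), the following are equivalent.

\noindent\textit{(i)} Some degree is exact.

\noindent\textit{(ii)} Every degree $m\ge n+1$ is exact.

\noindent\textit{(iii)} The functions $\Lie^kx_0$ with $k\le n^2-n+1$ depend only on the agents in $\bar\N_0^{n-1}$.

\noindent Moreover, $1/\sigma$ is the largest fraction with denominator at most $n$ that does not exceed $r_{n^3}/n^3$.
\end{corollary}

\begin{proof}
If $\sigma=\infty$, all three statements hold by Theorem \ref{main}(i). Otherwise (i) and (ii) fail by Theorem \ref{main}(ii). Statement (iii) fails too, since $\sigma\le n$ and \eqref{radius} give $r_{n^2-n+1}>n-1$. Finally, \eqref{radius} gives $0\le r_{n^3}/n^3-1/\sigma<1/n^2$, and distinct fractions with denominators at most $n$ differ by at least $1/n^2$.
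\end{proof}

\begin{rem}
For scalar agents, $\sigma=1$ as soon as $f$ depends on a neighbor. Then $\nu_m=m$, so the order $t^m$ in \cite[Proposition 3.10]{BD} is attained by every coupled scalar system satisfying (A1) and (A2). For $n=2$ the possible exponents are $1,2,\infty$, and for $n=3$ they are $1,\frac32,2,3,\infty$.
\end{rem}

We finally determine how much information the abstraction needs when the inputs are weak. For a time step $\delta t>0$, let $m^*(v_{\max},\delta t)$ be the least $m$ for which some cell decomposition gives a well posed discretization of degree $m$, in the sense of Definition \ref{wellposed}.

\begin{thm}\label{degree}
Consider system \eqref{system} under (A1) and (A2).

\noindent\textit{(i)} If $\sigma=\infty$, then $m^*(v_{\max},\delta t)\le n+1$ for all $v_{\max}>0$ and $\delta t>0$.

\noindent\textit{(ii)} If $\sigma<\infty$, then for each fixed $\delta t>0$,
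\[
m^*(v_{\max},\delta t)=\Big(\frac1\sigma+o(1)\Big)\frac{\ln(1/v_{\max})}{\ln\ln(1/v_{\max})}\qquad\text{as }v_{\max}\to0.
\]
\end{thm}

\begin{proof}
\textit{STEP 1: A sufficient condition.} Assume that
\begin{equation}\label{sufficient}
2b\max_{[0,\delta t]}\Delta_m\le v_{\max}.
\end{equation}
Take $\alpha_i:=\Delta_m$ and the constant function $\beta:=v_{\max}/(2L+4/\delta t)$. Decompose $\R^n$ into cubes of diameter $\beta$, with their centers as reference points. Then $d_{\max}/2<\beta\le v_{\max}\delta t$, and Definition \ref{wellposed}(i) holds.

Write $\chi=\chi^{[i]}$ and choose any $x_i'$ with $|x_i'-\chi_i(\delta t)|<\beta$. We use the feedback law of \cite[Section 4]{BD},
\[
k:=F_i(\chi(t))-f(x_i,\mathbf{x}_j)+\frac{(x_i'-\chi_i(\delta t))-(x_{i0}-\chi_i(0))}{\delta t}.
\]
Along \eqref{disturbed}, the difference $x_i-\chi_i$ moves on the segment from $x_{i0}-\chi_i(0)$ to $x_i'-\chi_i(\delta t)$. Hence $|x_i-\chi_i|<\beta$, $x_i(\delta t)=x_i'$, and
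\[
|k|\le L_2\beta+b(\Delta_m+\beta)+2\beta/\delta t\le v_{\max}.
\]
Thus \eqref{sufficient} implies $m^*\le m$. Part (i) now follows from Theorem \ref{main}(i), and the upper bound in Part (ii) from Theorem \ref{main}(iii).

\medskip
\noindent\textit{STEP 2: Well posed discretizations have small cells.} Let $\sigma<\infty$ and consider any well posed discretization of degree $m$. The constants below depend only on the system and on $\delta t$.

Fix a cell configuration of agent $0$. For an initial point and a disturbance admitted by Definition \ref{wellposed}(ii), let $\psi$ solve the unforced equation $\dot\psi=f(\psi,\mathbf d)$. Comparison with \eqref{disturbed} gives $|\psi(\delta t)-x_0'|\le\delta t\,e^{L_2\delta t}v_{\max}$. Suppose that the disturbances of two such solutions $\psi,\tilde\psi$ coincide on $[t_1,\delta t]$. The Gronwall Lemma in reversed time then gives
\begin{equation}\label{close}
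|\tilde\psi(t_1)-\psi(t_1)|\le Cv_{\max}.
\end{equation}
With $t_1=0$, this shows that every cell has diameter at most $Cv_{\max}$. The maps $x\mapsto\chi^{[i]}(t,x)$ have Lipschitz constant $e^{Lt}$ for the distance $\sup_g|x_g-x_g'|$. Replacing each component of a state by the reference point of its cell, we obtain from Definition \ref{wellposed}(i) that
\begin{equation}\label{delta:alpha}
\Delta_m(t)\le\alpha_0(t)+Cv_{\max},\qquad\forall t\in[0,\delta t].
\end{equation}

\noindent\textit{STEP 3: A necessary condition.} Since $\sigma<\infty$, the coupling depends on some neighbor $\ell\in\N_0$. Hence there are a point $y^*$, unit vectors $\mathbf e,\mathbf e'\in\R^n$ and constants $c,\epsilon>0$ such that
\[
\Big\langle\mathbf e',\frac{\partial f}{\partial x_\ell}\mathbf e\Big\rangle\ge c
\]
whenever each argument of $f$ is within $3\epsilon$ of the corresponding component of $y^*$. Fix $t_1\in(0,\delta t]$ with $2Mt_1\le\epsilon$ and $L_2bt_1e^{L_2t_1}\le c/2$. Let $v_{\max}$ be so small that the cells have diameter at most $\epsilon$. Take a configuration in which the cells of agent $0$ and its neighbors contain the components of $y^*$.

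Let $\mathbf d$ consist of the estimates $\chi_j^{[0]}$, $j\in\N_0$. Let $\tilde{\mathbf d}$ be obtained by adding $\zeta(t)\mathbf e$ to $d_\ell$, where $\zeta$ is continuous, vanishes on $[t_1,\delta t]$, and satisfies $0\le\zeta\le\min\{\alpha_0,\epsilon\}$. Both disturbances are admissible. Let $\psi,\tilde\psi$ be the corresponding solutions from a common interior point of the cell of agent $0$, and set $Z:=\int_0^{t_1}\zeta$. On $[0,t_1]$ all arguments of $f$ stay within $3\epsilon$ of the components of $y^*$, and $|\tilde\psi-\psi|\le be^{L_2t_1}Z$. Therefore
\[
\langle\mathbf e',\tilde\psi(t_1)-\psi(t_1)\rangle\ge cZ-L_2t_1be^{L_2t_1}Z\ge cZ/2.
\]
By \eqref{close}, $Z\le Cv_{\max}$. Taking the supremum over $\zeta$ gives $\int_0^{t_1}\min\{\alpha_0,\epsilon\}\le Cv_{\max}$. Since $\Delta_m\le2Mt_1\le\epsilon$ on $[0,t_1]$, we conclude from \eqref{delta:alpha} that
\[
\int_0^{t_1}\Delta_m(t)dt\le Cv_{\max}.
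\]
For each fixed $m$ the integral is positive by Theorem \ref{main}(ii). Hence $m^*\to\infty$ as $v_{\max}\to0$. Theorem \ref{main}(iii) with $T=t_1$ then gives $(\sigma+o(1))m^*\ln m^*\ge\ln(1/v_{\max})$, which is the lower bound in Part (ii).
\end{proof}

\section{Examples}

Except in Example \ref{cancel}, the network is the directed path $\N_i=\{i+1\}$.

\begin{exm}[Every finite exponent in \eqref{quantized} occurs]
Let $1\le q\le p\le n$, and choose $s_1,\ldots,s_p\in\{0,1\}$ with sum $q$. With upper indices taken modulo $p$, let
\[
\dot x_i^a=\sin x_{i+s_a}^{a+1},\qquad a=1,\ldots,p,
\]
and let the remaining components of $f$ be zero. Each of these coordinates starts a chain $y_0,y_1,\ldots$ of distinct coordinates with $\dot y_j=\sin y_{j+1}$. The function $\Lie^ky_0$ depends only on $y_0,\ldots,y_k$, and its derivative with respect to $y_k$ is $\cos y_1\cdots\cos y_k$. The coordinate $y_k$ belongs to an agent at distance $qk/p+O(1)$. Hence $\sigma=p/q$ by \eqref{radius}.
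\end{exm}

\begin{exm}[The degree $n+1$ cannot be lowered]
Let
\[
\dot x_i^a=\sin x_{i+1}^{a+1}\quad(a<n),\qquad\dot x_i^n=1.
\]
Then $r_k\le n-1$ for all $k$, so $\sigma=\infty$. Take $m=n$ and $x=0$. Agent $0$ freezes agent $n$, so in its simulation $x_n^n,\ldots,x_2^2,x_1^1$ all stay at zero. In the simulation of agent $1$ we have $x_n^n=t$ and $x_1^1=t^n/n!+O(t^{n+1})$. Hence the degree $n$ is not exact.
\end{exm}

\begin{exm}[Exactness through cancellation]\label{cancel}
Let $n=2$, and consider the planar grid with diagonals and its unit vectors $e_1,e_2$. Define
\begin{gather*}
\gamma_i:=x_i^1+x_{i+e_1}^2-x_{i+e_2}^1-x_i^2,\qquad\theta_i:=\sin\gamma_{i-e_1-e_2},\\
\dot x_i^a=\theta_{i+e_a}-\theta_i,\qquad a=1,2.
\end{gather*}
Since $\dot x_i^1$ depends on $x_{i-e_1-e_2}^1$, the equations contain chains of dependence of every length. However, the terms of $\dot\gamma_i$ cancel in pairs. Thus $\Lie^2x_0=0$ and $\sigma=\infty$. Every degree $m\ge3$ is exact, although the hypothesis of \cite[Lemma 3.7]{BD} holds for no $m$.
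\end{exm}

\begin{exm}[Analyticity and identical agents are both needed]
Let $n=1$ and fix an integer $K\ge1$. Let $\varphi$ be smooth, positive on $(-\frac12,\frac12)$ and zero elsewhere, and consider
\[
\dot x_i=\sum_{j=1}^K\varphi(x_i-j)\,\varphi(x_{i+1}-j-1).
\]
No agent enters or leaves an interval $I_j:=(j-\frac12,j+\frac12)$. An agent moves only if it lies in some $I_j$ with $1\le j\le K$ and its neighbor lies in $I_{j+1}$. Thus for each initial state, one of the agents $1,\ldots,K+1$ is at rest in every simulation. Hence all degrees $m\ge K+1$ are exact.

Now let $m\le K$ and $x_i=i+s$, where $\varphi(s)\varphi'(s)\ne0$. Then
\[
\chi_1^{[1]}(t)-\chi_1^{[0]}(t)=\varphi(s)^2\big(\varphi(s)\varphi'(s)\big)^{m-1}\frac{t^m}{m!}+O(t^{m+1}).
\]
So the least exact degree is $K+1$, which is arbitrarily large although $n=1$. The same conclusion holds for the analytic but nonidentical agents given by $\dot x_i=0$ when $K+1$ divides $i$, and $\dot x_i=\sin x_{i+1}$ otherwise.
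\end{exm}

\section{Conclusions}

For identical agents under (A1) and (A2), the benefit of a larger degree of decentralization is governed by a single exponent, which takes finitely many values for each state dimension $n$. Either the degree $n+1$ removes the deviation for all times, or no degree does. In the second case the exponent gives the decay rate of the deviation and the least degree of a well posed abstraction for weak inputs.

Our proof uses that graph distance on a lattice is described by linear forms, and it does not cover undirected trees or general vertex transitive graphs. We also do not know whether the error term in Theorem \ref{main}(iii) can be reduced to $O(m)$.

\section{Appendix}

\subsection{Proof of Fact I}
The set $\F_\lambda$ is the Novikov ring of the twisted group ring of $\Z^D$ over $\K$; see \cite{Ki}. In a product of two series, only finitely many pairs of terms contribute above any given level of $\lambda$, so the product is well defined. The leading terms multiply to a nonzero leading term, so degrees add. A nonzero series can be written as $\varphi z^g(1-u)$, with $\varphi\ne0$ and $\deg u<0$. The monomial $\varphi z^g$ is invertible. The series $\sum_{k\ge0}u^k$ belongs to $\F_\lambda$, because $\deg u^k\to-\infty$, and it is the inverse of $1-u$. Finally, $\Lie$ obeys the product rule on $\F_\lambda$ because it commutes with every $\tau_g$, and it creates no new exponents. \qed

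\subsection{Proof of Fact II}
It suffices to show that $\ln|\varphi|$ is locally integrable for a nonzero real analytic function $\varphi$ on a Euclidean space. By the Weierstrass preparation theorem, near any point and after a linear change of coordinates, $\varphi$ is a nonvanishing function times a monic polynomial in one coordinate $y$. The complex roots $\zeta$ of this polynomial are bounded uniformly in the other coordinates. The integral of $\big|\ln|y-\zeta|\big|$ over a bounded interval is bounded uniformly for bounded $\zeta$, and Fubini's theorem completes the proof. \qed

\subsection{Proof of Fact III}
Consider the disc $|t|<R$ slit along $[0,r]$. The harmonic measure of the slit, extended by $1$ to the slit, is continuous and positive in the disc. It is therefore at least some $\vartheta_1\in(0,1)$ on $|t|\le r$. The two-constants theorem \cite[Section 4.3]{Ra} gives
\[
\max_{|t|\le r}|u|\le\Big(\max_{[0,r]}|u|\Big)^{\vartheta_1}\Big(\max_{|t|\le R}|u|\Big)^{1-\vartheta_1}
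\]
for every function $u$ holomorphic near the closed disc. Apply this in $t$ for each real $\xi\in[0,r]$, and then in $\xi$ for each $|t|\le r$. This proves the claim with $\vartheta=\vartheta_1^2$. \qed

\end{document}
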